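\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\Sign}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\veps}{\boldsymbol\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\stoch}{\stackrel{\mathsf P}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\pot}[1]{\langle #1\rangle}

\numberwithin{equation}{section}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}[Lem]{Theorem}
\newtheorem{Pro}[Lem]{Proposition}
\newtheorem{Cor}[Lem]{Corollary}

\title{Estimating stability in a spatial unilateral autoregressive model without moment assumptions}
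\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the unstable model $X_{k,\ell}=\alpha X_{k-1,\ell}+\beta X_{k,\ell-1}+\eps_{k,\ell}$, the least squares estimators of $\alpha$ and of $\varrho=|\alpha|+|\beta|$ are known to be jointly asymptotically normal, with rates $n$ and $n^{5/4}$, if the errors have bounded fourth moments. For i.i.d.\ errors we prove that this limit theorem holds if and only if the errors are centred and $L(x)=\E\min\{\eps^2,x^2\}$ satisfies $L(x^2)\sim L(x)$. We also find the limit law for errors attracted to a stable law of any index $\gamma\in(0,2]$. The rate for $\varrho$ is $n^{1+1/(2\gamma)+o(1)}$, and for $\gamma<2$ the limit is a ratio of independent stable variables. There is a transition at $\gamma=3/2$, below which $\varrho$ is no longer estimated faster than $\alpha$ and $\beta$.
\end{abstract}

\section{Introduction}

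Let the random field $\{X_{k,\ell}:k,\ell\in\mathbb Z,\ k+\ell\ge0\}$ vanish on the line $k+\ell=0$ and obey
\begin{equation}\label{model}
X_{k,\ell}=\alpha X_{k-1,\ell}+\beta X_{k,\ell-1}+\eps_{k,\ell},\qquad k+\ell\ge1,
\end{equation}
with independent errors and $\alpha\beta\ne0$. The stability parameter $\varrho:=|\alpha|+|\beta|$ separates the stable regime $\varrho<1$ from the unstable regime $\varrho=1$ \citep{whittle,br}. Write $s_\alpha,s_\beta$ for the signs of the coefficients and put $\vartheta:=(|\alpha|-|\beta|)/2$. At a site $v=(k,\ell)$ the recursion reads
\[
X_v=(\vartheta,\varrho)\,Y_v+\eps_v,\qquad
Y_v:=\begin{bmatrix}s_\alpha X_{k-1,\ell}-s_\beta X_{k,\ell-1}\\ (s_\alpha X_{k-1,\ell}+s_\beta X_{k,\ell-1})/2\end{bmatrix}.
\]
We observe the field on the triangle $T_n:=\{(k,\ell):k+\ell\ge1,\ k\le n,\ \ell\le n\}$, which has $N:=n(2n+1)$ sites. The least squares estimator (LSE) is a solution of
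\begin{equation}\label{normal}
A_n\begin{bmatrix}\widehat\vartheta_n-\vartheta\\ \widehat\varrho_n-\varrho\end{bmatrix}=d_n,\qquad
A_n:=\sum_{v\in T_n}Y_vY_v^\top,\qquad d_n:=\sum_{v\in T_n}Y_v\eps_v .
\end{equation}
The LSE of the coefficients is $\widehat\alpha_n=s_\alpha(\widehat\varrho_n/2+\widehat\vartheta_n)$, $\widehat\beta_n=s_\beta(\widehat\varrho_n/2-\widehat\vartheta_n)$. When it is consistent, $\widehat\varrho_n=|\widehat\alpha_n|+|\widehat\beta_n|$ with probability tending to one, so the signs need not be known.

The growth of the variances in \eqref{model} was described by \citet{paul}, and the normal limit of $(\widehat\alpha_n,\widehat\beta_n)$ is due to \citet{bpz}. Our starting point is the theorem of \citet{bps}. It states that if $\varrho=1$ and the errors have mean zero, variance one and bounded fourth moments, then
\begin{equation}\label{clt}
Z_n:=\begin{bmatrix}n(\widehat\vartheta_n-\vartheta)\\ n^{5/4}(\widehat\varrho_n-1)\end{bmatrix}
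\distr\mathcal N\big(0,\diag(\varphi_\alpha,\psi_\alpha)\big),\qquad
\varphi_\alpha:=\frac{|\alpha\beta|}2,\quad \psi_\alpha:=\frac{15\sqrt{\pi|\alpha\beta|}}{2^{9/2}}.
\end{equation}
(They use $\widehat\alpha_n$ in the first coordinate, which is equivalent.) Nearly unstable sequences and a model with a third coefficient were studied by \citet{bp09,bp12}, again with at least four moments. For errors of infinite variance, \citet{rz} treated M-estimators in the doubly geometric model, which factorizes into two one-dimensional autoregressions.

In the AR(1) model with a unit root, heavy tails alter the limit of the LSE but leave its rate equal to $n$ \citep{ct}. In stationary linear time series they alter the rate too, and the sample autocorrelations converge to ratios of independent stable variables; see \citet{dr} and, for long memory, \citet{kt}. We shall see that the unstable spatial model has limits of the second kind, with rates of its own. We begin with the exact range of validity of \eqref{clt}. For a random variable $\eps$ put
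\[
L(x):=\E\min\{\eps^2,x^2\},\qquad h(x):=\E\min\{1,x^2\eps^2\}.
\]

\begin{Thm}\label{main1}
Let $|\alpha|+|\beta|=1$ and $\alpha\beta\neq0$.

{\rm(i)} If the errors are independent copies of a nondegenerate random variable $\eps$, then \eqref{clt} holds if and only if
\begin{equation}\label{iff}
\lim_{x\to\infty}L(x^2)/L(x)=1\qquad\text{and}\qquad \E\eps=0 .
\end{equation}

{\rm(ii)} If the errors are independent with mean zero, variance one and uniformly integrable squares, then \eqref{clt} holds.
\end{Thm}

Part (i) presupposes no moments, symmetry or regularity of the tails; the first condition in \eqref{iff} guarantees that the mean exists. This condition is met by all laws of finite variance and by some others, for instance when $\PP(|\eps|>x)\sim1/(x^2\log x)$.

To describe what replaces \eqref{clt} for heavier tails, we use the usual domain of attraction condition with index $\gamma\in(0,2]$.
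\begin{itemize}
\item[(D$_\gamma$)] The errors are independent copies of $\eps$, and $\E\eps^2=\infty$. If $\gamma=2$, then $L$ is slowly varying. If $\gamma<2$, then $\PP(|\eps|>x)$ is regularly varying with index $-\gamma$ and $\E(\Sign\eps\mid|\eps|>x)\to\varsigma$ as $x\to\infty$. Moreover, $\E\eps=0$ if $\gamma>1$, and $\eps$ is symmetric if $\gamma=1$.
\end{itemize}
For large $n$ define $a_n>0$ by $n^2h(1/a_n)=1$. Let $\beps:=\Sign(\eps)\min\{|\eps|,a_n\}$, let $\beps'$ be an independent copy of $\beps$, and put
\[
q_n(x):=\E\min\{1,(x\beps\beps')^2\}.
\]
Define $b_n,c_n>0$ by
\[
n^{7/2}q_n(1/b_n)=1,\qquad
\begin{cases}
c_n=b_n/n,&\gamma<3/2,\\
n^2\sum_{t=1}^n\sqrt t\,q_n\big(1/(tc_n)\big)=1,&\gamma=3/2,\\
n^2q_n(1/c_n)=1,&\gamma>3/2 .
\end{cases}
\]
The rates of convergence will be $r_{n,1}:=a_n^2/c_n$ and $r_{n,2}:=na_n^2/b_n$.

Next we specify the limits. Put $\nu:=\varsigma\tan(\pi\gamma/2)$ for $\gamma\notin\{1,2\}$, and $\nu:=\varsigma:=0$ otherwise. Let
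\[
\omega(x):=C_\gamma|x|^\gamma(1-\ii\varsigma\nu\Sign x),\qquad
C_\gamma:=\frac{\Gamma(3-\gamma)\cos(\pi\gamma/2)}{2(1-\gamma)},\quad C_1:=\frac\pi4 .
\]
Set $\omega_*:=\omega$ if $\alpha,\beta>0$, and $\omega_*:=\Real\omega$ otherwise. With $p_t$ the density of $\mathcal N(0,|\alpha\beta|t)$, put
\[
I(\theta_1,\theta_2):=\frac12\int_0^2(2-t)^2\int_{\mathbb R}\omega_*\big(\theta_1p_t'(x)+\theta_2p_t(x)\big)\dd x\dd t .
\]
Let $G(i,j):=\binom{i+j}i\alpha^i\beta^j$ for $i,j\ge0$, let $G:=0$ elsewhere, and let
\[
g_1(i,j):=s_\alpha G(i-1,j)-s_\beta G(i,j-1),\qquad g_2(i,j):=\tfrac12\big(s_\alpha G(i-1,j)+s_\beta G(i,j-1)\big).
\]
Finally, let $S=(S_1,S_2)^\top$ and $D=(D_1,D_2)^\top$ be independent, with $\E\ee^{\ii\theta^\top S}=\ee^{-\chi(\theta)}$,
\[
\chi(\theta):=\begin{cases}
I(\theta_1,\theta_2),&\gamma<3/2,\\
I(0,\theta_2)+2C_{3/2}\int_{\mathbb R}|\theta_1p_1'(x)|^{3/2}\dd x,&\gamma=3/2,\\
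I(0,\theta_2)+2\sum_{z\in\mathbb Z^2}\omega(\theta_1g_1(z)),&\gamma>3/2,
\end{cases}
\]
and, for $\lambda_1,\lambda_2\ge0$,
\begin{equation}\label{lap}
\E\ee^{-\lambda^\top D}=\exp\bigg\{-\Gamma\Big(2-\frac\gamma2\Big)\int_0^2(2-t)\Big(\frac{\lambda_1}{|\alpha\beta|}+\frac{\lambda_2\sqrt t}{\sqrt{\pi|\alpha\beta|}}\Big)^{\gamma/2}\dd t\bigg\}.
\end{equation}
For $\gamma<2$ the vector $S$ is $\gamma$-stable and $D$ is positive and $\gamma/2$-stable. For $\gamma=2$ we have $D=(1/\varphi_\alpha,1/\psi_\alpha)^\top$ and $S\sim\mathcal N(0,\diag(D_1,D_2))$; see \eqref{pars} for the first variance.

\begin{Thm}\label{main2}
Let $|\alpha|+|\beta|=1$, $\alpha\beta\ne0$, and assume {\rm(D$_\gamma$)}. Then $r_{n,2}=n^{1+1/(2\gamma)+o(1)}$ and
\[
r_{n,2}(\widehat\varrho_n-1)\distr S_2/D_2 .
\]
If, in addition,
\begin{equation}\label{extra}
\gamma<3/2\qquad\text{or}\qquad\E|\eps|^\gamma=\infty,
\end{equation}
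then
\[
\big(r_{n,1}(\widehat\vartheta_n-\vartheta),\ r_{n,2}(\widehat\varrho_n-1)\big)\distr(S_1/D_1,\ S_2/D_2).
\]
Here $r_{n,1}=r_{n,2}$ if $\gamma<3/2$, whereas $r_{n,1}=n^{2/\gamma+o(1)}$ and $r_{n,1}=o(r_{n,2})$ if $\gamma\ge3/2$.
\end{Thm}

\begin{Cor}\label{pareto}
In the setting of Theorem \ref{main2}, suppose that $x^\gamma\PP(|\eps|>x)$ has a finite positive limit. Then \eqref{extra} holds. If $\gamma<2$, then
\[
r_{n,2}\sim n\Big(\frac{4\sqrt n}{(2-\gamma)\log n}\Big)^{1/\gamma},\qquad
r_{n,1}\sim\begin{cases}\big(16n^2/(5\log^2n)\big)^{2/3},&\gamma=3/2,\\[1mm] \big(n^2/((2-\gamma)\log n)\big)^{1/\gamma},&\gamma>3/2.\end{cases}
\]
If $\gamma=2$, then $Z_n\distr\mathcal N\big(0,\diag(\tfrac12\varphi_\alpha,\tfrac{31}{32}\psi_\alpha)\big)$.
\end{Cor}

Under \eqref{extra}, the limit law of $r_{n,1}(\widehat\alpha_n-\alpha,\widehat\beta_n-\beta)$ is thus carried by a line if $\gamma\ge3/2$, as in the case of finite variance, but has a density in the plane if $\gamma<3/2$. The reason is that $\sum_z|g_1(z)|^\gamma$ is finite exactly when $\gamma>3/2$. Further, $q_n(x)\le x^2a_n^4/n^4$ gives $r_{n,2}\ge n^{5/4}$. Hence, under (D$_\gamma$), the two-sided test of $\varrho=1$ based on \eqref{clt} does not exceed its nominal level asymptotically, and its size tends to zero if $\gamma<2$.

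We do not treat asymmetric errors with $\gamma=1$, nor the limit of $\widehat\vartheta_n$ when \eqref{extra} fails. Both restrictions also occur in \citet{dr}, but here the second one is not needed for $\widehat\varrho_n$.

Denote the entries of $A_n$ and $d_n$ by $A_n^{ij}$ and $d_{n,j}$, and put $\widetilde D_n:=a_n^{-2}(A_n^{11},n^{-1/2}A_n^{22})^\top$. By \eqref{normal},
\[
\widehat\varrho_n-1=\frac{d_{n,2}-A_n^{12}d_{n,1}/A_n^{11}}{A_n^{22}-(A_n^{12})^2/A_n^{11}},\qquad
\widehat\vartheta_n-\vartheta=\frac{d_{n,1}-A_n^{12}(\widehat\varrho_n-1)}{A_n^{11}} .
\]
The assertions on the rates, including $r_{n,1}=O(r_{n,2})$, are contained in Lemma \ref{norming}. Since $D_1,D_2>0$ almost surely, Theorem \ref{main2} reduces to the next two statements.

\begin{Pro}\label{An}
Under {\rm(D$_\gamma$)} we have $\widetilde D_n\distr D$ and $a_n^{-2}A_n^{12}\stoch0$.
\end{Pro}

\begin{Pro}\label{Dn}
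Under {\rm(D$_\gamma$)} we have $\sqrt n\,d_{n,1}/b_n\stoch0$ and $(\sqrt n\,d_{n,2}/b_n,\widetilde D_n)\distr(S_2,D)$. If \eqref{extra} also holds, then $(d_{n,1}/c_n,\sqrt n\,d_{n,2}/b_n,\widetilde D_n)\distr(S_1,S_2,D)$.
\end{Pro}

Theorem \ref{main1} and Corollary \ref{pareto} are proved in Section \ref{sec5}.

\section{Results on the coefficients and the norming constants}

From now on $|\alpha|+|\beta|=1$, $n$ is large, and $C,c$ are positive constants not depending on $n$. Sites $u,v$ range over $T_n$, and $\veps:=(\eps_u)$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Iterating \eqref{model} gives
\[
X_v=\sum_uG(v-u)\eps_u,\qquad Y_v=\sum_u\big(g_1(v-u),g_2(v-u)\big)^\top\eps_u .
\]
For $z=(i,j)\in\mathbb Z_+^2$ with $t=|z|:=i+j\ge1$, put $y:=(i-|\alpha|t)/\sqrt t$ and $s(z):=s_\alpha^is_\beta^j$. Then
\[
g_1(z)=\frac{y\,G(z)}{|\alpha\beta|\sqrt t},\qquad g_2(z)=\frac{G(z)}{2t}\Big(\frac i{|\alpha|}+\frac j{|\beta|}\Big),\qquad |g_1(z)|\le2|g_2(z)| .
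\]
The number $s(z)G(z)$ is a binomial probability. By Stirling's formula it is at most $Ct^{-1/2}\ee^{-cy^2}$, and it equals $t^{-1/2}(p_1(y)+o(1))$ as $t\to\infty$, uniformly for bounded $y$. With the same uniformity,
\begin{equation}\label{llt}
t|g_1(z)|+\sqrt t|g_2(z)|\le C\ee^{-cy^2},\qquad
\big(tg_1(z),\sqrt tg_2(z)\big)=s(z)\big(-p_1'(y),p_1(y)\big)+o(1).
\end{equation}
In particular, for every fixed $r>0$,
\begin{equation}\label{level}
\sum_{|z|=t}|g_1(z)|^r\le Ct^{1/2-r},\qquad\sum_{|z|=t}|g_2(z)|^r\le Ct^{(1-r)/2}.
\end{equation}
The negative binomial series and Parseval's identity give
\begin{gather}
\sum_{i\ge0}|G(i,j)|=1/|\beta|,\qquad\sum_{j\ge0}|G(i,j)|=1/|\alpha|,\label{negbin}\\
\sum_zg_1(z)^2=\sum_{t\ge0}\frac1{2\pi}\int_{-\pi}^\pi|1-\ee^{\ii x}|^2\big(1-|\alpha\beta||1-\ee^{\ii x}|^2\big)^t\dd x=\frac1{|\alpha\beta|}.\label{pars}
\end{gather}

Introduce the matrices $W_1:=(g_1(v-u))_{v,u}$, $W_2:=n^{-1/4}(g_2(v-u))_{v,u}$ and $M^{ij}:=W_i^\top W_j$. For $u=(k,\ell)$ let $\tau_u:=\min\{(1-k/n)/|\alpha|,(1-\ell/n)/|\beta|\}\in[0,2]$, and put
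\[
m_{11}(t):=1/|\alpha\beta|,\qquad m_{12}(t):=m_{21}(t):=0,\qquad m_{22}(t):=\sqrt{t/(\pi|\alpha\beta|)} .
\]

\begin{Lem}\label{gram}
We have $\|W_j\|=O(n^{3/4})$ and $\|M^{ij}\|_F=o(n^2)$, and the columns of $W_j$ have uniformly bounded norms. Moreover, for every continuous $f$,
\[
n^{-2}\sum_u|M^{ij}_{uu}-m_{ij}(\tau_u)|\to0,\qquad n^{-2}\sum_uf(\tau_u)\to\int_0^2f(t)(2-t)\dd t .
\]
\end{Lem}

\begin{proof}
The operator norm of a convolution is at most the sum of the moduli of its coefficients. So \eqref{level} with $r=1$ bounds $\|W_j\|$, and with $r=2$ it bounds the columns. Hence $\|M^{ij}\|_F\le\|W_i\|\|W_j\|_F=O(n^{7/4})$.

For $u=(k,\ell)$ the entry $M^{ij}_{uu}$ is a sum over $z\in[0,n-k]\times[0,n-\ell]$. By \eqref{llt}, $M^{12}_{uu}=O(n^{-1/4}\log n)$. Let $u/n$ tend to an interior point of the limiting triangle, so that $\tau_u\to\tau>0$. Then $M^{11}_{uu}\to1/|\alpha\beta|$ by \eqref{pars}. Fix $\eta>0$. By \eqref{llt}, the level $|z|=t$ contributes $O((nt)^{-1/2})$ to $M^{22}_{uu}$. This contribution is asymptotic to $(4\pi|\alpha\beta|nt)^{-1/2}$ for $\eta n\le t\le(\tau-\eta)n$, and it is exponentially small for $t\ge(\tau+\eta)n$. Thus $M^{22}_{uu}\to m_{22}(\tau)$, and bounded convergence gives the first limit. The second holds because the rescaled sites with $\tau_u>t$ fill a triangle of area $(2-t)^2/2$.
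\end{proof}

In the rest of this section and in Sections \ref{sec3} and \ref{sec4} we assume (D$_\gamma$), and we write $a:=a_n$. Let $\Phi$ be the characteristic function of $\eps$. We use the following classical facts; see \citet[Sections XIII.6 and XVII.5]{feller} and \citet[Chapters 1 and 8]{bgt}. The function $h$ is regularly varying at $0$ with index $\gamma$, so $a=n^{2/\gamma+o(1)}$. As $x\to0$,
\begin{gather}
\frac{\PP(|x\eps|>1)}{h(x)}\to1-\frac\gamma2,\qquad
\E(x\eps;|x\eps|\le1)=\begin{cases}O(h(x)),&\gamma<2,\\ o(h(x)),&\gamma=2,\end{cases}\label{tail}\\
1-\Phi(x)=C_\gamma h(x)\big(1-\ii\nu\Sign x+o(1)\big),\qquad
1-\E\ee^{-x^2\eps^2}\sim\Gamma(2-\gamma/2)h(x).\label{cf}
\end{gather}
In particular, $|1-\Phi|\le Ch$ everywhere. Take $0<\delta<\gamma/10$ so small that $[\gamma-\delta,\gamma+\delta]$ contains no point of $\{3/2,2\}\setminus\{\gamma\}$, and put $\pot\lambda:=|\lambda|^{\gamma-\delta}+|\lambda|^{\gamma+\delta}$. Potter's bound gives
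\begin{equation}\label{potter}
h(\lambda x)\le C\pot\lambda h(x),\qquad|x|\le1,\ \lambda\in\mathbb R .
\end{equation}
By Minkowski's inequality, $\sqrt h$ and $\sqrt{q_n}$ are subadditive.

Let $H(y):=n^2h(y/a)$. Then $H(1)=1$, $H(y)\le C\pot y$, $H(y)\le1+y^2$, and $H(y)\to|y|^\gamma$ locally uniformly. Since $n^2\PP(|\eps|>ay)\le H(1/y)$, we have $\max_u|\eps_u|=O_\PP(a)$. If $\gamma=2$, then $n^2\PP(|\eps|>ay)\to0$ for every $y>0$. Integrating over $0<y<1$, we get for each $r>\gamma+\delta$
\begin{equation}\label{mom}
n^2\E|\beps/a|^r=O(1),\qquad\text{and}\qquad n^2\E|\beps/a|^r\to0\quad\text{if }\gamma=2 .
\end{equation}
Finally, integration with respect to $\beps'$ gives two formulas for $q_n$:
\begin{gather}
n^2q_n(x)=\E\bar H(ax\beps),\qquad\bar H(y):=\begin{cases}y^2,&|y|\le1,\\H(y),&|y|>1,\end{cases}\label{q1}\\
q_n(x)=x^2\,\E\big(\beps^2L(\min\{a,|x\beps|^{-1}\})\big).\label{q2}
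\end{gather}
We call a positive sequence $x=x_n$ \emph{intermediate} if $ax\to0$ and $a^2x\to\infty$.

\begin{Lem}\label{qlem}
{\rm(i)} For $a^{-2}\le x\le a^{-1}$ and $\lambda\in\mathbb R$ we have $h(ax)\le n^2q_n(x)$ and $q_n(\lambda x)\le C\pot\lambda q_n(x)$.

{\rm(ii)} If $x$ is intermediate, then $q_n(\lambda x)/q_n(x)\to|\lambda|^\gamma$ locally uniformly in $\lambda$. If also $\gamma<2$, then $h(ax)=o(n^2q_n(x))$.
\end{Lem}

\begin{proof}
(i) Since $a^2x\ge1$, we have $\bar H(ax\beps)\ge\min\{1,(ax\eps)^2\}$, which is the first inequality. If $|\lambda|\le1$, then \eqref{potter} gives $\bar H(\lambda y)\le C|\lambda|^{\gamma-\delta}\bar H(y)$ for $|y|\le a$, and we apply \eqref{q1}. Let $|\lambda|>1$. For $\gamma=2$ use $q_n(\lambda x)\le\lambda^2q_n(x)$. For $\gamma<2$ use
\[
\bar H(\lambda y)\le C|\lambda|^{\gamma+\delta}\big(\bar H(y)+\min\{1,|y|^{\gamma+\delta}\}\big),\qquad|y|\le a,
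\]
and the bound $\E\min\{1,|ax\eps|^{\gamma+\delta}\}\le Ch(ax)$ from Karamata's theorem.

(ii) By monotonicity it is enough to consider a fixed $\lambda>0$. For $\gamma=2$ apply \eqref{q2} and the uniform convergence theorem for $L$. Let $\gamma<2$. For each $K>1$, \eqref{tail} and \eqref{q1} show that eventually
\[
n^2q_n(x)\ge\E\big(H(ax\eps);1<|ax\eps|\le K\big)\sim\gamma(1-\gamma/2)h(ax)\log K .
\]
So $h(ax)=o(n^2q_n(x))$. Now take $K=\max\{1,1/\lambda\}$. The event $|ax\beps|\le K$ contributes $O(h(ax))$ to both $n^2q_n(x)$ and $n^2q_n(\lambda x)$. On its complement the ratio of the integrands in \eqref{q1} is $h(\lambda x\beps)/h(x\beps)$. This tends to $\lambda^\gamma$ uniformly, because $|x\beps|\le ax\to0$.
\end{proof}

For $\gamma=3/2$ put $\kappa_{n,t}:=n^2\sqrt t\,q_n(1/(tc_n))$, so that $\sum_{t\le n}\kappa_{n,t}=1$.

\begin{Lem}\label{norming}
We have $b_n=n^{7/(2\gamma)+o(1)}$, so $1/b_n$ is intermediate. If $\gamma\ge3/2$ and $\E|\eps|^\gamma=\infty$, then
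\[
c_n/a\to\infty,\qquad c_n=n^{2/\gamma+o(1)},\qquad b_n=o(nc_n).
\]
If here $\gamma=3/2$, then $\sum_{t\le K}\kappa_{n,t}+\sum_{n/K\le t\le2n}\kappa_{n,t}\to0$ for each $K>1$.
\end{Lem}

\begin{proof}
Since $q_n(a^{-2})=n^{-4}$ and $\delta$ can be arbitrarily small, Lemma \ref{qlem}(i) gives
\begin{equation}\label{order}
q_n(x)=x^\gamma n^{o(1)}\qquad\text{uniformly for }a^{-2}\le x\le a^{-1}.
\end{equation}
This yields the order of $b_n$. Let $\E|\eps|^\gamma=\infty$ and fix $\eta\in(0,1/4)$. If $\gamma>3/2$, Fatou's lemma in \eqref{q1} gives $n^2q_n(\eta/a)\to\infty$. If $\gamma=3/2$, then $a=n^{4/3+o(1)}$, and by Lemma \ref{qlem}(i)
\[
n^2\sum_{t\le n}\sqrt t\,q_n\big(\eta/(ta)\big)\ge\sum_{t\le n}\sqrt t\,\PP(|\eta\eps|>t)\to\infty .
\]
In both cases $c_n>a/\eta$ eventually, while \eqref{order} gives $c_n<an^\eta$ eventually. For $\gamma>3/2$ these orders imply $b_n=o(nc_n)$.

Let $\gamma=3/2$. Then $1/(t_nc_n)$ is intermediate for any $1\le t_n\le2n$. By Lemma \ref{qlem}(ii), $\kappa_{n,t}\sim\kappa_{n,1}/t$ for $t\le K$, and $\kappa_{n,t}\sim n\kappa_{n,n}/t$ uniformly for $n/K\le t\le2n$. Summation shows that the upper limits of $\kappa_{n,1}$ and $n\kappa_{n,n}$ are at most $1/\log K$. Hence both tend to zero, which proves the last assertion. Finally,
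\[
\min\{1,b_n^2/(nc_n)^2\}\le q_n(1/(nc_n))/q_n(1/b_n)=n\kappa_{n,n}\to0 .\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{An}}\label{sec3}

We first show that for deterministic matrices $M$ and numbers $x_u$ with $\|M\|_F=o(n^2)$ and $\sum_u|M_{uu}-x_u|=o(n^2)$,
\begin{equation}\label{diag}
a^{-2}\veps^\top M\veps=a^{-2}\sum_ux_u\eps_u^2+o_\PP(1).
\end{equation}
As $\max_u|\eps_u|=O_\PP(a)$, we may replace $\eps_u/a$ by $\zeta_u:=a^{-1}\eps_u\ind\{|\eps_u|\le Ka\}$ with a fixed $K\ge1$. By \eqref{tail}, $|\E\zeta_u|+\E\zeta_u^2\le C_Kn^{-2}$. Hence $\E|\sum_u(M_{uu}-x_u)\zeta_u^2|\to0$. In the square of the off-diagonal part, we group the terms according to whether they involve two, three or four sites. The Cauchy--Schwarz inequality then gives
\[
\E\Big(\sum_{u\ne v}M_{uv}\zeta_u\zeta_v\Big)^2\le C_K\big(n^{-4}+n^{-6}N+n^{-8}N^2\big)\|M\|_F^2\to0,
\]
and \eqref{diag} follows.

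The coordinates of $\widetilde D_n$ are $a^{-2}\veps^\top M^{jj}\veps$. So by Lemma \ref{gram}, for $\lambda\in\mathbb R^2$,
\begin{equation}\label{Dsum}
\lambda^\top\widetilde D_n=a^{-2}\sum_ux_u\eps_u^2+o_\PP(1),\qquad x_u:=\lambda_1m_{11}(\tau_u)+\lambda_2m_{22}(\tau_u).
\end{equation}
For $\lambda_1,\lambda_2\ge0$, \eqref{cf} gives $\E\exp(-x_u\eps_u^2/a^2)=1-n^{-2}\Gamma(2-\gamma/2)x_u^{\gamma/2}+o(n^{-2})$ uniformly in $u$. By Lemma \ref{gram} the product of these numbers tends to \eqref{lap}. Thus $\widetilde D_n\distr D$.

The remaining entry of $A_n$ telescopes:
\[
2A_n^{12}=\sum_{(k,\ell)\in T_n}(X_{k-1,\ell}^2-X_{k,\ell-1}^2)=\sum_{|k|<n}X_{k,n}^2-\sum_{|\ell|<n}X_{n,\ell}^2 .
\]
The first sum on the right is $\veps^\top M\veps$ with a positive semidefinite $M$. For $u=(k,\ell)$, \eqref{negbin} and the bound $|G(z)|\le C(1+|z|)^{-1/2}$ give $M_{uu}\le\sum_iG(i,n-\ell)^2\le C(1+n-\ell)^{-1/2}$. Hence $\|M\|_F\le\operatorname{tr}M=O(n^{3/2})$, and \eqref{diag} applies with $x_u=0$. The second sum is treated symmetrically. \qed

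\section{Proof of Proposition \ref{Dn}}\label{sec4}

Let $w=w_n$ be real kernels supported on $\{z\in\mathbb Z_+^2:1\le|z|\le2n\}$. In this section sums over $z$ run over this set. The number of pairs $u,v\in T_n$ with $v-u=z$ is $N(z):=(2n-|z|)(2n-|z|+1)/2\le2n^2$. Put
\begin{gather*}
Q_n(w):=\sum_{u,v}w(v-u)\eps_u\eps_v,\qquad
\chi_n(w):=\sum_zN(z)\,q_n(w(z))\,\omega(\Sign w(z)),\\
\Lambda_n:=\sum_zh(aw(z)),\qquad\Lambda_n^*:=n^{-1}\sum_z\sqrt{h(aw(z))}.
\end{gather*}
For $\gamma<2$ we call $w$ \emph{admissible} if $\Lambda_n\to0$. For $\gamma=2$ we require instead that $\Lambda_n=O(1)$, $\Lambda_n^*\to0$ and $a\max|w|\to0$. In either case $a\max|w|\to0$, and the admissible sequences form a linear space.

The variables $\sqrt n\,d_{n,1}/b_n$, $d_{n,1}/c_n$ and $\sqrt n\,d_{n,2}/b_n$ are the values of $Q_n$ at
\[
w^{(0)}:=\sqrt n\,g_1/b_n,\qquad w^{(1)}:=g_1/c_n,\qquad w^{(2)}:=\sqrt n\,g_2/b_n .
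\]
By L\'evy's continuity theorem, it is therefore enough to establish two facts.

\begin{Pro}\label{quad}
If $w$ is admissible and $\chi_n(w)\to\chi_0\in\mathbb C$, then for all $\lambda\in\mathbb R^2$
\[
\E\exp\big(\ii Q_n(w)+\ii\lambda^\top\widetilde D_n\big)\to\ee^{-\chi_0}\,\E\ee^{\ii\lambda^\top D}.
\]
\end{Pro}

\begin{Pro}\label{kern}
The kernels $w^{(0)}$ and $w^{(2)}$ are admissible, and for real $\theta_1,\theta_2$ we have $\chi_n(\theta_1w^{(0)})\to0$ and $\chi_n(\theta_2w^{(2)})\to I(0,\theta_2)$. Under \eqref{extra}, $w^{(1)}$ is admissible too, and $\chi_n(\theta_1w^{(1)}+\theta_2w^{(2)})\to\chi(\theta)$.
\end{Pro}

\noindent{\bf Proof of Proposition \ref{quad}.}
Put $V_v:=\sum_uw(v-u)\eps_u$ and $\Psi(y):=n^2(1-\Phi(y/a))$. The first three steps show that
\begin{equation}\label{goal}
\max_v|V_v|\stoch0,\qquad\sum_v\big(1-\Phi(V_v)\big)=n^{-2}\sum_v\Psi(aV_v)\stoch\chi_0 .
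\end{equation}

\emph{Step 1: separating the large terms.} Let
\[
\xi_{uv}:=aw(v-u)\eps_u,\quad\xi'_{uv}:=\xi_{uv}\ind\{|\xi_{uv}|\le1\},\quad\xi''_{uv}:=\xi_{uv}-\xi'_{uv},\quad R_v:=\sum_u\xi'_{uv}.
\]
By \eqref{tail} and admissibility, uniformly in $v$,
\begin{equation}\label{small}
\sum_u\E(\xi'_{uv})^2\le\Lambda_n,\qquad\sum_u|\E\xi'_{uv}|\to0,\qquad\sum_u\PP(|\xi_{uv}|>1)\to0 .
\end{equation}
In particular $\E R_v^4\le C$. For $y\ge1$, \eqref{potter} gives $\sum_u\PP(|\xi_{uv}|>y)\le Cy^{\delta-\gamma}$, while $\sqrt{H(y)}\le Cy^{(\gamma+\delta)/2}$. Since $(\gamma+\delta)/2<\gamma-\delta$, integration of the tails and dominated convergence yield
\begin{equation}\label{root}
\max_v\sum_u\E\sqrt{H(\xi''_{uv})}\to0 .
\end{equation}
Define
\[
F_v:=\sum_u\sqrt{H(R_v)H(\xi''_{uv})}+\sum_{u\ne u'}\sqrt{H(\xi''_{uv})H(\xi''_{u'v})}.
\]
On the event $\xi''_{uv}\ne0$ we have $R_v=R_v-\xi'_{uv}$, and the latter variable is independent of $\eps_u$ and bounded in $\mathsf L_2$. Hence \eqref{root} implies $\max_v\E F_v\to0$.

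Complex numbers of modulus one satisfy $|\prod_jz_j-1-\sum_j(z_j-1)|\le\sum_{i<j}|z_i-1||z_j-1|$. Also $n^2\E|\ee^{\ii y\eps/a}-1|^2\le4H(y)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{split}
\Big|\Psi(aV_v)-\Psi(R_v)-\sum_u\Psi(\xi''_{uv})\Big|\le4F_v .
\end{equation}
Similarly, subadditivity of $\sqrt H$ gives $H(aV_v)\le H(R_v)+\max_uH(\xi''_{uv})+3F_v$. Therefore
\[
\max_vh(V_v)\le n^{-2}\big(1+\max_vR_v^2\big)+h\big(\max|w|\max_u|\eps_u|\big)+3n^{-2}\sum_vF_v\stoch0,
\]
because $\max_vR_v^2=O_\PP(n)$. This is the first part of \eqref{goal}.

\emph{Step 2: the large terms.} Summing first over $v$ produces independent summands:
\[
n^{-2}\sum_{u,v}\Psi(\xi''_{uv})=\sum_uf_u(\eps_u),\qquad
f_u(x):=\sum_v\big(1-\Phi(w(v-u)x)\big)\ind\{|aw(v-u)x|>1\}.
\]
By \eqref{potter}, $|f_u(x)|\le C\Lambda_n\pot{x/a}$. Replacing each $\eps_u$ by its truncation $\beps_u$ changes the sum by $o_\PP(1)$. Indeed, for $\gamma=2$ no error exceeds $a$ in modulus, with probability tending to one. For $\gamma<2$ the number of such errors is $O_\PP(1)$, they are $O_\PP(a)$, and $\Lambda_n\to0$. Next, by \eqref{mom},
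\[
\sum_u\E|f_u(\beps_u)|^2\le C\Lambda_n^2\,n^2\E|\beps/a|^{2(\gamma-\delta)}\to0 .
\]
So $\sum_uf_u(\beps_u)$ differs by $o_\PP(1)$ from its mean, which is
\[
n^{-2}\sum_zN(z)\E\big(\Psi(\bar\xi_z);|\bar\xi_z|>1\big),\qquad\bar\xi_z:=aw(z)\beps .
\]
Since $|\bar\xi_z|/a\le a\max|w|\to0$, we may apply \eqref{cf} to $\Psi(\bar\xi_z)$ uniformly. The variable $H(\bar\xi_z)\ind\{|\bar\xi_z|>1\}$ is a nondecreasing function of $|\eps|$ that vanishes up to the level $1/(a\max|w|)\to\infty$. Writing it as a mixture of tail indicators, we see that if $\nu\ne0$, then $\Sign\eps$ may be replaced by $\varsigma+o(1)$ in the expectation. Thus, uniformly in $z$,
\[
\E\big(\Psi(\bar\xi_z);|\bar\xi_z|>1\big)=\E\big(H(\bar\xi_z);|\bar\xi_z|>1\big)\big(\omega(\Sign w(z))+o(1)\big).
\]
Put $B_n:=n^{-2}\sum_zN(z)\E(\bar\xi_z^2;|\bar\xi_z|\le1)\le2\Lambda_n$. Then $B_n\to0$ if $\gamma<2$, and $\omega(\pm1)=1/2$ if $\gamma=2$. Also $\sum_zN(z)q_n(w(z))=\Real\chi_n(w)/C_\gamma$ is bounded. So in both cases \eqref{q1} gives
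\begin{equation}\label{large}
n^{-2}\sum_{u,v}\Psi(\xi''_{uv})=\chi_0-B_n/2+o_\PP(1).
\end{equation}

\emph{Step 3: the small terms.} In view of \eqref{split} and \eqref{large}, we must show
\begin{equation}\label{rest}
n^{-2}\sum_v\Psi(R_v)=B_n/2+o_\PP(1).
\end{equation}
For $\gamma<2$ this follows from $|\Psi(y)|\le C\pot y$ and $\max_v\E R_v^2\to0$.

Let $\gamma=2$. Then $\Psi(y)\to y^2/2$ locally uniformly and $|\Psi(y)|\le C(1+y^2)$. By \eqref{small} and $\E R_v^4\le C$, we may replace $\Psi(R_v)$ by $\widetilde R_v^2/2$, where $\widetilde R_v:=R_v-\E R_v$. Write $h_{uv}:=h(aw(v-u))$. The summands of $\widetilde R_v$ are independent, centred and bounded by $2$, with variances at most $h_{uv}$. Expanding the covariance shows that $|\operatorname{Cov}(\widetilde R_v^2,\widetilde R_{v'}^2)|\le C(\sigma+\sigma^2)$, where $\sigma:=\sum_u\sqrt{h_{uv}h_{uv'}}\le\Lambda_n$. Hence
\[
\operatorname{Var}\Big(n^{-2}\sum_v\widetilde R_v^2\Big)\le Cn^{-4}\sum_u\Big(\sum_v\sqrt{h_{uv}}\Big)^2\le C(\Lambda_n^*)^2\to0 .
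\]
The mean of $n^{-2}\sum_v\widetilde R_v^2$ is $n^{-2}\sum_{u,v}\E(\xi'_{uv})^2+o(1)$. If $z=v-u$ and $a^2|w(z)|>1$, then $\E(\xi'_{uv})^2=\E(\bar\xi_z^2;|\bar\xi_z|\le1)$. For the other $z$, both quantities are at most $h(aw(z))\le n^{-1}\sqrt{h(aw(z))}$. So the mean is $B_n+O(\Lambda_n^*)+o(1)$. This proves \eqref{rest}, and with it \eqref{goal}.

\emph{Step 4: conditioning.} Order the sites $(k,\ell)$ so that $k+\ell$ is nondecreasing. Then $V_v$ depends only on the errors preceding $\eps_v$. With $x_v$ from \eqref{Dsum}, let $\Phi_v$ be the conditional expectation of $\exp(\ii V_v\eps_v+\ii x_v\eps_v^2/a^2)$ given these errors, and let $\Phi_v^0:=\E\exp(\ii x_v\eps_v^2/a^2)$. Then $|1-\Phi_v^0|\le Cn^{-2}$, so the limit $\E\ee^{\ii\lambda^\top D}$ of $\prod_v\Phi_v^0$ is not zero. By the Cauchy--Schwarz inequality,
\[
\sum_v\E\big|(1-\Phi_v)-(1-\Phi(V_v))-(1-\Phi_v^0)\big|
\le C\max_v\E\sqrt{H(aV_v)}\ \big(n^2\E(\beps/a)^4\big)^{1/2}.
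\]
Both factors on the right are bounded. The first tends to zero for $\gamma<2$, by \eqref{small} and \eqref{root}. The second tends to zero for $\gamma=2$, by \eqref{mom}. Since $|1-\Phi|\le C\Real(1-\Phi)$ near the origin, \eqref{goal} now gives $\max_v|1-\Phi_v|\stoch0$, $\sum_v|1-\Phi_v|=O_\PP(1)$, and
\[
\prod_v\Phi_v\stoch\ee^{-\chi_0}\,\E\ee^{\ii\lambda^\top D}\ne0 .
\]
We apply the principle of conditioning \citep{jak}: if, for an adapted array, the product of the conditional characteristic functions at a point converges in probability to a nonzero constant, then the characteristic function of the row sum at that point has the same limit. Together with \eqref{Dsum}, this gives the assertion. \qed

\bigskip
\noindent{\bf Proof of Proposition \ref{kern}.}
\emph{Kernels normed by $b_n$.} Let $w=\widetilde w/b_n$ with $\widetilde w:=\theta_1ng_1+\theta_2\sqrt ng_2$, where $\theta_1=0$ unless $\gamma<3/2$. By \eqref{level},
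\begin{equation}\label{dom}
n^{-3/2}\sum_{|z|\le\eta n}\pot{\widetilde w(z)}\le C\eta^c,\qquad0<\eta\le2 .
\end{equation}
Hence $\Lambda_n\le Cn^{3/2}h(a/b_n)=Ch(a/b_n)/(n^2q_n(1/b_n))$. By Lemma \ref{qlem} this is bounded, and it tends to zero if $\gamma<2$. If $\gamma=2$, then $a\max|w|\le n^{-1/4+o(1)}$ and
\[
\Lambda_n^*\le Cn^{-1}\sqrt{h(a/b_n)}\sum_z\pot{\widetilde w(z)}^{1/2}\le Cn^{-1}n^{-3/4}n^{3/2}\to0 .
\]
So $w$ is admissible. Further,
\[
\chi_n(w)=n^{-3/2}\sum_z\frac{N(z)}{n^2}\,\frac{q_n(\widetilde w(z)/b_n)}{q_n(1/b_n)}\,\omega(\Sign\widetilde w(z)).
\]
For $z=(i,j)$ write $|z|=nt$ and $i=|\alpha|nt+\sqrt nx$, so that each $z$ occupies an area $n^{-3/2}$ in the $(t,x)$-plane. By \eqref{llt}, $\widetilde w(z)=s(z)(-\theta_1p_t'(x)+\theta_2p_t(x))+o(1)$ uniformly on compact subsets of $(0,2]\times\mathbb R$. On such sets Lemma \ref{qlem}(ii) turns the sum into a Riemann sum. The rest is uniformly small by Lemma \ref{qlem}(i), \eqref{dom} and the Gaussian bound in \eqref{llt}. Unless $\alpha,\beta>0$, the sign $s(z)$ alternates along a coordinate direction, which replaces $\omega$ by its even part $\Real\omega$. After the substitution $x\mapsto-x$ we obtain $\chi_n(w)\to I(\theta_1,\theta_2)$.

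The kernel $w^{(0)}$ is admissible because $|g_1|\le2|g_2|$. Moreover, by \eqref{level},
\[
|\chi_n(\theta_1w^{(0)})|\le Cn^{-3/2}\sum_z\pot{\sqrt ng_1(z)}\to0 .
\]
It remains to treat $w^{(1)}$ when $\gamma\ge3/2$ and $\E|\eps|^\gamma=\infty$.

\emph{The case $\gamma>3/2$.} Now $1/c_n$ is intermediate and $\pot{g_1}$ is summable over $\mathbb Z^2$. Hence $\Lambda_n\le Ch(a/c_n)\to0$. If $\gamma=2$, then also $\Lambda_n^*\le Cn^{-1}\sum_z|g_1(z)|^{1-\delta/2}\le Cn^{(\delta-1)/2}$. Lemma \ref{qlem} and dominated convergence give $\chi_n(\theta_1w^{(1)})\to\chi(\theta_1,0)$.

\emph{The case $\gamma=3/2$.} By \eqref{llt}, $\sum_{|z|=t}\pot{tg_1(z)}\le C\sqrt t$, and Lemma \ref{qlem} applies to $x=1/(tc_n)$ uniformly in $t\le2n$. Thus
\[
\Lambda_n\le C\sum_{t\le2n}\sqrt t\,h\big(a/(tc_n)\big)=o\Big(\sum_{t\le2n}\kappa_{n,t}\Big)=o(1).
\]
The level $|z|=t$ contributes $O(\kappa_{n,t})$ to $\chi_n(\theta_1w^{(1)})$. If $t\to\infty$ and $t/n\to0$, a Riemann sum in $y$ shows that the contribution is
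\[
\kappa_{n,t}\Big(2C_{3/2}\int_{\mathbb R}|\theta_1p_1'(y)|^{3/2}\dd y+o(1)\Big).
\]
The imaginary part disappears because $p_1'$ is odd and, on a level, $s(z)$ depends only on the parity of $i$. The last assertion of Lemma \ref{norming} now gives $\chi_n(\theta_1w^{(1)})\to\chi(\theta_1,0)$.

\emph{Additivity for $\gamma\ge3/2$.} The functional $|w|_n:=(\sum_zN(z)q_n(w(z)))^{1/2}$ is subadditive and monotone in $|w|$, and $\chi_n(w)=\omega(1)|w^+|_n^2+\omega(-1)|w^-|_n^2$. Consequently
\begin{equation}\label{lip}
|\chi_n(w+w')-\chi_n(w)|\le C|w'|_n\big(|w|_n+|w'|_n\big).
\end{equation}
Fix $\eta\in(0,1)$. The two preceding paragraphs show that $|w^{(1)}\ind\{|z|>\eta n\}|_n\to0$, and \eqref{dom} gives $|w^{(2)}\ind\{|z|\le\eta n\}|_n^2\le C\eta^c$. Once these parts are removed, the two kernels have disjoint supports, and $\chi_n$ is additive on them. Using \eqref{lip}, and letting $n\to\infty$ and then $\eta\to0$, we get
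\[
\chi_n(\theta_1w^{(1)}+\theta_2w^{(2)})\to\chi(\theta_1,0)+I(0,\theta_2)=\chi(\theta),
\]
as required. \qed

\section{Proofs of Theorem \ref{main1} and Corollary \ref{pareto}}\label{sec5}

In terms of $Z_n$, equation \eqref{normal} reads
\begin{equation}\label{scaled}
\widetilde A_nZ_n=\widetilde d_n,\qquad\widetilde A_n:=n^{-2}(\veps^\top M^{ij}\veps)_{i,j},\qquad\widetilde d_n:=n^{-1}(\veps^\top W_j\veps)_j .
\end{equation}
By Lemma \ref{gram}, $n^{-2}(\operatorname{tr}M^{ij})_{i,j}\to\widetilde A:=\diag(1/\varphi_\alpha,1/\psi_\alpha)$.

\bigskip
\noindent{\bf Proof of Theorem \ref{main1}(ii).}
The off-diagonal part of $n^{-2}\veps^\top M^{ij}\veps$ is centred, with variance at most $2n^{-4}\|M^{ij}\|_F^2\to0$. The diagonal part obeys the weak law of large numbers for independent uniformly integrable variables. Thus $\widetilde A_n\stoch\widetilde A$.

For $\theta\in\mathbb R^2$ put $V:=(\theta_1W_1+\theta_2W_2)\veps$. With the sites ordered by level, $\theta^\top\widetilde d_n=n^{-1}\sum_vV_v\eps_v$ is a sum of martingale differences with total conditional variance $\theta^\top\widetilde A_n\theta$. Split each error into a bounded centred part and a centred part of uniformly small variance. By \eqref{level}, this splits $V_v$ into a part bounded in $\mathsf L_4$ and a part small in $\mathsf L_2$. So the variables $V_v^2$ are uniformly integrable, and by independence so are $V_v^2\eps_v^2$. The Lindeberg condition follows. The martingale central limit theorem \citep[Corollary 3.1]{hh} gives $\widetilde d_n\distr\mathcal N(0,\widetilde A)$, and hence \eqref{clt}. \qed

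\bigskip
\noindent{\bf Proof of Theorem \ref{main1}(i).}
\emph{Step 1: centred errors with slowly varying $L$.} We show that for such errors \eqref{clt} and \eqref{iff} are equivalent. This includes sufficiency, since \eqref{iff} and the monotonicity of $L$ imply slow variation. If the variance is finite, both statements hold, by part (ii) and the scale invariance of the LSE.

Otherwise (D$_2$) and \eqref{extra} hold. By Theorem \ref{main2}, \eqref{clt} is then equivalent to $r_{n,1}\sim n$ together with $r_{n,2}\sim n^{5/4}$. Put $J_n(x):=q_n(x)/(xL(a))^2\le1$. As $a^2=n^2L(a)$,
\begin{equation}\label{J}
r_{n,1}^2=n^2/J_n(1/c_n),\qquad r_{n,2}^2=n^{5/2}/J_n(1/b_n).
\end{equation}
For $0<x\le1/a$ we have $\min\{1,(x\beps\beps')^2\}\ge x^2\min\{\beps^2,a\}\min\{(\beps')^2,a\}$. Hence $J_n(x)\ge L(\sqrt a)^2/L(a)^2$, and \eqref{iff} implies \eqref{clt}.

Conversely, $1/c_n\ge a^{-4/3}$ by Lemma \ref{norming}, so \eqref{q2} gives
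\[
1-J_n(1/c_n)\ge\frac{\E(\beps^2;|\beps|>a^{2/3})\,\big(L(a)-L(a^{2/3})\big)}{L(a)^2}\ge\Big(1-\frac{L(a^{2/3})}{L(a)}\Big)^2 .
\]
Thus \eqref{clt} forces $L(a_n^{2/3})\sim L(a_n)$. Since $a_{n+1}\sim a_n$, we get $L(x^{2/3})\sim L(x)$. Then $L(x^{4/9})\sim L(x)$, and \eqref{iff} follows by monotonicity.

It remains to prove that \eqref{clt}, for an arbitrary nondegenerate law, forces $L$ to be slowly varying and $\E\eps=0$. As \citet{ggm} did for Student's statistic, we aim to show that the largest squared error is negligible in the sum of squares.

\emph{Step 2: standardized errors.} With probability tending to one the errors on $T_n$ are not all equal. We condition on this event, which preserves exchangeability. Dividing the errors by their empirical standard deviation does not affect $Z_n$. So in \eqref{scaled} we may replace $\veps$ by $e+\mu\one$. Here $\one$ is the vector of ones, $\mu$ is the ratio of the empirical mean to the empirical standard deviation, and $e$ is exchangeable with $\sum_ue_u=0$ and $\sum_ue_u^2=N$.

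Put $k_n:=N^{-2}\E\sum_ue_u^4\in[0,1]$. The two constraints give, for distinct sites $1,2,3,4$,
\begin{gather*}
\E e_1e_2=-\frac1{N-1},\qquad\E e_1^2e_2^2=\frac{N(1-k_n)}{N-1},\\
\E e_1^2e_2e_3=\frac{N(2k_n-1)}{(N-1)(N-2)},\qquad\E e_1e_2e_3e_4=-\frac{3\,\E e_1^2e_2e_3}{N-3}.
\end{gather*}
In particular $\E(x^\top e)^2\le2\|x\|^2$ for deterministic $x$. Let $B$ be symmetric with zero diagonal. The sums of $B_{uv}B_{uv'}$ and of $B_{uv}B_{u'v'}$ over distinct sites equal
\[
\|B\one\|^2-\|B\|_F^2=O(N\|B\|^2)\quad\text{and}\quad(\one^\top B\one)^2-4\|B\one\|^2+2\|B\|_F^2=O(N^2\|B\|^2).
\]
Therefore
\begin{equation}\label{exch}
\E\,e^\top Be=O(\|B\|),\qquad\E(e^\top Be)^2=2(1-k_n)\|B\|_F^2+O(\|B\|^2).
\end{equation}
We apply this to the symmetrized off-diagonal parts of $W_j$ and $M^{ij}$, and use Lemma \ref{gram} for the diagonal of $M^{ij}$. It follows that all the variables $n^{-1}e^\top W_je$ and $n^{-2}e^\top M^{ij}e$ are $O_\PP(1)$. As $m_{11}$ is constant and $\sum_ue_u^2=N$,
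\begin{equation}\label{row}
n^{-2}e^\top M^{11}e\stoch1/\varphi_\alpha,\qquad n^{-2}e^\top M^{12}e\stoch0 .
\end{equation}
Since $W_1$ is strictly triangular, \eqref{exch} also shows that $U_n:=n^{-1}e^\top W_1e$ satisfies
\begin{equation}\label{Un}
\E U_n\to0,\qquad\E U_n^2=(1-k_n)/\varphi_\alpha+o(1).
\end{equation}

\emph{Step 3: the empirical mean.} Put $\Delta_n:=n^{-1}(\one^\top W_j\one)_j$ and $\rho_n:=n^{-1}\sum_j(\|W_j\one\|+\|W_j^\top\one\|)$. We claim that
\begin{equation}\label{drift}
\|\Delta_n\|\ge cn^{3/4},\qquad\rho_n^2=o(\|\Delta_n\|).
\end{equation}
If all errors equal one, then on the level $k+\ell=t+1$ we have
\[
Y_v=y_t\big(s_\alpha-s_\beta,\ (s_\alpha+s_\beta)/2\big)^\top,\qquad y_t:=\sum_{0\le j<t}(\alpha+\beta)^j\ge0 .
\]
If $\alpha,\beta>0$, then $y_t=t$, so $\|\Delta_n\|\ge cn^{7/4}$, while $\rho_n=O(n^{3/4})$ by Lemma \ref{gram}.

Otherwise $-1\le\alpha+\beta<1$. Then $y_t$ is bounded and has the Ces\`aro limit $1/(1-\alpha-\beta)$. Hence $\|\Delta_n\|\ge cn^{3/4}$, and the entries of $W_j\one$ are bounded. The rectangular sums $P(i,j):=\sum_{i'\le i,\,j'\le j}G(i',j')$ satisfy $P(i,j)=1+\alpha P(i-1,j)+\beta P(i,j-1)$ for $i,j\geq0$. With \eqref{negbin} this gives $(1-\alpha-\beta)|P(i,j)|\le3$. So the entries of $W_j^\top\one$ are bounded too, and $\rho_n=O(1)$. This proves \eqref{drift}.

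By Step 2,
\begin{align*}
\widetilde d_n&=n^{-1}(e^\top W_je)_j+\mu^2\Delta_n+|\mu|\rho_n\,O_\PP(1),\\
\widetilde A_n&=n^{-2}(e^\top M^{ij}e)_{i,j}+(|\mu|\rho_n+\mu^2\rho_n^2)\,O_\PP(1).
\end{align*}
Since $Z_n=O_\PP(1)$, \eqref{scaled} gives $\mu^2\|\Delta_n\|=(1+\mu^2\rho_n^2)\,O_\PP(1)$. By \eqref{drift},
\begin{equation}\label{mu}
\mu^2\|\Delta_n\|=O_\PP(1),\qquad\mu\rho_n\stoch0,\qquad\mu^2=O_\PP(n^{-3/4}).
\end{equation}

\emph{Step 4: conclusion.} The first row of \eqref{scaled}, together with \eqref{clt}, \eqref{row} and \eqref{mu}, yields
\[
U_n+\mu^2\Delta_{n,1}\distr\mathcal N(0,1/\varphi_\alpha).
\]
Let $(U,U')$ be a subsequential limit in law of $(U_n,\mu^2\Delta_{n,1})$. By \eqref{Un} we have $\E U=0$, so $\E U'=0$. As $s_\alpha\Delta_{n,1}\ge0$, this forces $U'=0$. Hence $U_n\distr\mathcal N(0,1/\varphi_\alpha)$, and Fatou's lemma in \eqref{Un} gives $k_n\to0$. Thus $\max_ue_u^2/N\stoch0$, and for the original errors
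\[
\max_u\eps_u^2\Big/\sum_u\eps_u^2\le2\big(\max_ue_u^2+\mu^2\big)/N\stoch0 .
\]
This convergence extends from the sample sizes $|T_n|$ to all sample sizes. Indeed, in a sample of size between $|T_n|$ and $|T_{n+1}|$, the maximum is attained among the first $|T_n|$ terms with probability at least $|T_n|/|T_{n+1}|\to1$.

By the theorem of \citet{obrien}, the ratio of the maximum to the sum of i.i.d.\ nonnegative variables tends to zero in probability if and only if their truncated mean is slowly varying. So $\E(\eps^2;|\eps|\le x)$ is slowly varying, and hence so is $L$. In particular $\E|\eps|^r<\infty$ for all $0<r<2$. The inequality $(\sum_u\eps_u^2)^{r/2}\le\sum_u|\eps_u|^r$, with $r$ close to $2$, shows that the empirical variance is $O_\PP(n^{1/4})$. By \eqref{mu} the empirical mean tends to zero in probability, and therefore $\E\eps=0$. \qed

\bigskip
\noindent{\bf Proof of Corollary \ref{pareto}.}
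Clearly $\E|\eps|^\gamma=\infty$. Let $\gamma<2$. The rates do not change when $\eps$ is rescaled, so we may assume $h(x)\sim|x|^\gamma$. Then $a^\gamma\sim n^2$ and $\PP(|\eps|>x)\sim(1-\gamma/2)x^{-\gamma}$. For intermediate $x$, \eqref{q1} and Lemma \ref{qlem}(ii) give
\[
q_n(x)\sim x^\gamma\,\E\big(|\beps|^\gamma;|\eps|>1/(ax)\big)\sim\gamma(1-\gamma/2)\,x^\gamma\log(a^2x).
\]
Inserting the orders from Lemma \ref{norming} into the logarithm, we obtain $b_n^\gamma\sim\frac14(2-\gamma)n^{7/2}\log n$. Likewise $c_n^\gamma\sim(2-\gamma)n^2\log n$ for $\gamma>3/2$, while for $\gamma=3/2$
\[
c_n^{3/2}\sim\frac{n^2}4\sum_{t\le n}\frac{2\log n-\frac32\log t}t\sim\frac5{16}n^2\log^2n .
\]
The stated rates follow.

Let $\gamma=2$, so that $L(x)\sim c\log x$. Under the probability measure with density $\beps^2/L(a)$, the variable $\log|\beps|/\log n$ converges in law to the uniform distribution on $[0,1]$. By \eqref{q2}, for $1\le s\le2$,
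\[
J_n\big(n^{-s+o(1)}\big)\to\int_0^1\min\{1,s-y\}\dd y=1-\frac{(2-s)^2}2 .
\]
Taking $s=1$ and $s=7/4$ gives $J_n(1/c_n)\to1/2$ and $J_n(1/b_n)\to31/32$. The claim now follows from \eqref{J} and Theorem \ref{main2}. \qed

\end{document}
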